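# Surrogate Constrained Langevin Sampling without Stochastic Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected and proximal Langevin sampling from a Gibbs distribution on a convex body when the gradient of the potential is replaced by a surrogate. We give a short proof of the theorem comparing the surrogate and exact chains in total variation. It uses translation invariance of Lebesgue measure, the inequality $1-e^{-t}\le t$, and Cauchy–Schwarz. The accompanying theorem on convergence to the Gibbs distribution is false as originally stated. We give counterexamples and derive a corrected version from the same lemma, with a smaller iteration count. The proofs use no diffusion, no relative entropy and no earlier mixing theorem.

## 1 Introduction

A design problem whose constraints are evaluated by a numerical solver can be treated as the problem of sampling from a density $\pi\propto e^{-U}$ on a bounded set. Langevin samplers need $\nabla U$, which the solver does not supply. The paper *Surrogate-Based Constrained Langevin Sampling with Applications to Optimal Material Configuration Design* (Anonymous, hereafter SCL) replaces it by a learned or zero-order estimate $G$.

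Theorem 1 of SCL bounds the effect of this replacement. Its proof embeds the chains in continuous time and applies Girsanov's theorem, data processing and Pinsker's inequality. Theorem 2 of SCL combines that bound with the mixing theorems of Bubeck et al. (2015) and Brosse et al. (2017) to claim convergence to $\pi$.

Both questions reduce to how much the output of a chain changes when its Gaussian noise is shifted. This note makes three contributions:

1. We prove Theorem 1 of SCL in full by an elementary change of variables. The proof treats both algorithms at once and removes the term $K\beta^2R^2$ from the projected bound.
2. We show that Theorem 2 of SCL is false as stated. Its step sizes are too small, and it needs a smallness condition on the surrogate error.
3. We prove the corrected theorem, including the mixing of the exact chains. For both algorithms, $\tilde O(\varepsilon^{-4}d^5)$ iterations suffice.

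## 2 White-Box Chains: Assumptions and Known Rates

**Preliminaries.** The target is $\pi(x)\propto e^{-U(x)}\mathbb 1_{x\in\Omega}$. We write $P_\Omega$ for the Euclidean projection and $TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. Inside $TV$, a random variable stands for its law. Tildes in asymptotic notation hide logarithmic factors. As in SCL, rates in $d$ and $\varepsilon$ treat the constants $r,R,L,\beta$ below as fixed.

1. **Assumption A:** $\Omega\subset\mathbb R^d$ is compact and convex, has diameter $R$, and contains a ball of radius $r$.
2. **Assumption B:** On $\Omega$, the potential $U$ is convex, $\nabla U$ is $\beta$-Lipschitz, and $\|\nabla U\|\le L$.

**Projected and Proximal Chains.** Let $\xi_0,\xi_1,\dots$ be i.i.d. $\mathcal N(0,I_d)$, independent of the starting point, and let $\eta,\gamma,\lambda>0$. The exact chains are

$$X_{k+1}=P_\Omega\big(X_k-\eta\nabla U(X_k)+\sqrt{2\lambda\eta}\,\xi_k\big)\qquad\textbf{(PLMC)},\tag{1}$$

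$$X_{k+1}=X_k-\tfrac\eta\gamma(X_k-P_\Omega X_k)-\eta\nabla U(X_k)+\sqrt{2\lambda\eta}\,\xi_k\qquad\textbf{(ProxLMC)}.\tag{2}$$

With $\lambda=1$ and suitable parameters, they come within $\varepsilon$ of $\pi$ after $\tilde O(\varepsilon^{-12}d^{12})$ steps (Bubeck et al., 2015) and $\tilde O(\varepsilon^{-6}d^5)$ steps (Brosse et al., 2017) respectively. We use neither result.

The proximal chain leaves $\Omega$, so it needs $\nabla U$ on all of $\mathbb R^d$. The theorem of Brosse et al. invoked by SCL assumes that $U$ is convex and smooth everywhere. For convergence of that chain we need only one consequence of this.

**Assumption B′:** $\|\nabla U(x)-\nabla U(P_\Omega x)\|\le\beta\|x-P_\Omega x\|$ for all $x\in\mathbb R^d$.

## 3 Black-Box Chains: Comparison and Convergence

**Surrogate Chains.** Replacing $\nabla U$ by a measurable vector field $G$ in Eqs. 1 and 2 gives **S-PLMC** and **S-ProxLMC**. We denote their iterates by $Y_k$ and take $Y_0=X_0$.

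**Theorem 1 (Surrogate versus Exact Chains).** *Let $(X,Y)$ be the pair (PLMC, S-PLMC) or the pair (ProxLMC, S-ProxLMC). For every $K$, and for both choices $W=X$ and $W=Y$,*

$$TV(Y_K,X_K)\le\sqrt{\frac{\eta}{2\lambda}}\left(\sum_{k=0}^{K-1}\mathbb E\|G(W_k)-\nabla U(W_k)\|^2\right)^{1/2}.\tag{3}$$

The proximal case with $W=X$ is exactly part 2 of Theorem 1 of SCL. The projected case with $W=Y$ implies part 1, which has the larger prefactor $\sqrt{\eta/\lambda}$ and adds $K\beta^2R^2$ to the sum. No convexity or smoothness of $U$ is needed, nor is the moment condition on $G$ that SCL calls Assumption C.

**The Original Convergence Claim.** Theorem 2 of SCL takes $\lambda=1$ and assumes that each expectation in Eq. 3 is at most some $\delta>0$. It prescribes

$$\eta=\tilde\Theta\Big(\min\Big\{\frac{R^2}K,\frac1{(\delta+\beta^2R^2)K^2}\Big\}\Big)\quad\text{and}\quad\eta=\min\Big\{\frac{\gamma}{1+\beta^2\gamma^2},\frac1{\delta K^2}\Big\}\tag{4}$$

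for the projected and proximal chains respectively. It asserts that $TV(Y_K,\pi)\le\varepsilon$ once $K$ exceeds the iteration counts in Section 2. This fails for two separate reasons.

**Proposition 1 (Counterexamples).** *Let $d=\lambda=1$, $G=0$ and $Y_0=0$. For both surrogate chains:*

1. ***Step size.*** *If $\Omega=[-1,1]$, $U=0$ and $\delta>0$ is fixed, then Eq. 4 gives $\liminf_{K\to\infty}TV(Y_K,\pi)\ge\frac12$, although $G$ is exact.*
2. ***Surrogate error.*** *If $\Omega=[-R/2,R/2]$, then for any $\eta,\gamma,K$, one of the two potentials $U(x)=\pm\sqrt\delta\,x$ gives $TV(Y_K,\pi)\ge\frac12\tanh(R\sqrt\delta/4)$.*

Any valid version therefore requires $\delta=O(\varepsilon^2/R^2)$ for small $\varepsilon$. We add such a condition and delete the second entry of each minimum in Eq. 4. To state the result, put

$$\kappa=\frac{d+LR}{r},\qquad M=(1+LR)\kappa+\beta R,\qquad\rho=Md^{3/2}\sqrt\eta,$$

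$$m=\lceil4R^2/\eta\rceil,\qquad b=\sqrt{\rho(1+\log m)}.$$

**Theorem 2 (Convergence to the Gibbs Distribution, Corrected).** *Assume **A** and **B**, let $\lambda=1$, and let $X_0=Y_0$ have any law on $\Omega$.*

1. ***S-PLMC.*** *If $\mathbb E\|G(Y_k)-\nabla U(Y_k)\|^2\le\delta$ for all $k$, then*
$$TV(Y_K,\pi)\le2^{-\lfloor K/m\rfloor}+14b+R\sqrt{10\delta}.\tag{5}$$
2. ***S-ProxLMC.*** *Assume also **B′**, and let $\eta=\gamma/(1+\beta^2\gamma^2)$ with $\beta\gamma\le1$. If $\mathbb E\|G(X_k)-\nabla U(X_k)\|^2\le\delta$ for all $k$, then*
$$TV(Y_K,\pi)\le2^{-\lfloor K/m\rfloor}+14b+\beta\eta\sqrt{6dK}+\sqrt{\eta K\delta/2}.\tag{6}$$

*In particular, let $\varepsilon\in(0,1)$, $\ell=\lceil\log_2(4/\varepsilon)\rceil$ and $\eta=5R^2\ell/K$. Suppose $\delta\le\varepsilon^2/(40R^2)$ in case 1, or $\delta\le\varepsilon^2/(40R^2\ell)$ in case 2. Then*

$$TV(Y_K,\pi)\le\varepsilon\quad\text{for}\quad K=\tilde\Omega(M^2R^2d^3\varepsilon^{-4})=\tilde\Omega(\varepsilon^{-4}d^5).$$

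By Proposition 1, the condition on $\delta$ is optimal up to a constant in case 1, and up to a logarithm in case 2.

**Remark 1 (Method).** Both theorems come from Lemma 1 in Appendix A. For Theorem 1, we shift the noise of the exact chain so that it reproduces the surrogate chain. For Theorem 2, we shift it so that the exact chain lands on a Metropolis chain whose law is $\pi$.

**Remark 2 (Random Surrogates).** The field $G$ may depend on $k$ and on random seeds independent of the noise, as zero-order estimates do. The proofs are unchanged once the seeds are included in the variable $\omega$ of Lemma 1.

## 4 Related Work

**Comparing Two Drifts.** SCL follows the Girsanov method of Dalalyan & Tsybakov (2012). Viewing the last iterate as a fixed function of the noise comes from Bubeck et al. (2015, Lemma 8).

The shortest earlier route to Eq. 3 that we know is the standard discrete one. It combines the chain rule for relative entropy, the Gaussian divergence formula and data processing (all recalled in Altschuler & Chewi, 2024, Section 2) with Pinsker's inequality. That route gives a constant smaller by a factor of two. Ours reaches the constant of SCL without any of these four tools.

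The inequality in Lemma 1 is known; see the appendix of Butkovsky et al. (2018) for continuous-time versions. The identity in our proof is the finite-dimensional Cameron–Martin–Girsanov formula, which here follows from Fubini's theorem. Bounding total variation by a first moment of the log-likelihood ratio goes back to Pinsker (1964).

**Constrained Langevin Sampling.** Bubeck et al. (2015) use a reflected diffusion, with estimates on its local time and boundary hitting times. Lehec (2021) gives a shorter comparison with that diffusion in Wasserstein distance, and our Lemma 2 is a discrete counterpart of his $\eta^{3/2}$ estimate. Brosse et al. (2017) combine diffusion-based convergence bounds with estimates for a penalized target. Durmus et al. (2019) analyze Langevin algorithms through Wasserstein gradient flows. The discrete arguments of Altschuler & Talwar (2023) and Daeijavad & Asoodeh (2026) give mixing to the invariant law of PLMC, which differs from $\pi$.

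**Steering and Metropolis Chains.** Forcing one process to meet another and paying by a change of measure is due to Arnaudon et al. (2006). Altschuler & Chewi (2024) develop this for two different kernels, including the logarithmic accumulation of local errors. Theirs is the closest method to Lemma 3.

That small-step Metropolis chains approximate Langevin dynamics is classical (Gelfand & Mitter, 1991). The dilation in Lemma 2(a) adapts Bubeck et al. (2015, Lemma 11). What we have not seen elsewhere is the use of a Metropolis chain in place of the reflected diffusion, with the one-sided bound in Eq. 8 replacing local time.

## 5 Conclusion

One elementary bound on shifted Gaussian noise proves the comparison theorem of SCL. Together with a one-step estimate for the Metropolis chain, it also proves convergence to the Gibbs distribution, once that statement is corrected. We do not claim that the exponents in $\varepsilon^{-4}d^5$ are optimal.

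## References

J. M. Altschuler and S. Chewi. Shifted composition III: Local error framework for KL divergence. *arXiv:2412.17997*, 2024.

J. M. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. In *Conference on Learning Theory*, 2023.

Anonymous. Surrogate-based constrained Langevin sampling with applications to optimal material configuration design. Conference submission.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

N. Brosse, A. Durmus, É. Moulines, and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In *Conference on Learning Theory*, 2017.

S. Bubeck, R. Eldan, and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *arXiv:1507.02564*, 2015.

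O. Butkovsky, A. Kulik, and M. Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. *arXiv:1806.00395*, 2018.

A. Daeijavad and S. Asoodeh. Local and global contraction principles for MCMC mixing. *arXiv:2606.03033*, 2026.

A. S. Dalalyan and A. B. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. Syst. Sci.*, 2012.

A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.*, 20, 2019.

S. B. Gelfand and S. K. Mitter. Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. *J. Optim. Theory Appl.*, 68, 1991.

J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *arXiv:2101.10695*, 2021.

M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

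## A Background on Change of Variables: Shifting Gaussian Noise

**Lemma 1 (Cost of a Shift).** *Let $\omega$ be independent of $\xi=(\xi_0,\dots,\xi_{K-1})$. Let $u=(u_0,\dots,u_{K-1})$, where each $u_k\in\mathbb R^d$ is a measurable function of $(\omega,\xi_0,\dots,\xi_{k-1})$. Then, for every measurable $F$,*

$$TV\big(F(\omega,\xi+u),F(\omega,\xi)\big)\le s:=\big(\mathbb E\|u\|^2\big)^{1/2}.$$

*Proof.* We may assume $s\le1$. Put $N=\sum_k\langle\xi_k,u_k\rangle$. Since $\xi_k$ is independent of $(\omega,\xi_0,\dots,\xi_{k-1})$, the summands are centered and orthogonal, and $\mathbb EN^2=s^2$. Hence $\mathbb EN_+=\frac12\mathbb E|N|\le s/2$.

For fixed $\omega$ and measurable $H\ge0$, we have $\int H(z+u(z))\,dz=\int H(z)\,dz$. Indeed, if we integrate in the order $z_{K-1},\dots,z_0$, each shift is a translation of the variable being integrated. Taking $H$ to be the Gaussian density times $\mathbb 1\{F(\omega,\cdot)\in B\}$ and averaging over $\omega$ gives

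$$\mathbb P\big(F(\omega,\xi)\in B\big)=\mathbb E\Big[\mathbb 1\{F(\omega,\xi+u)\in B\}\,e^{-N-\|u\|^2/2}\Big].$$

Since $1-e^{-t}\le t$,

$$\mathbb P\big(F(\omega,\xi+u)\in B\big)-\mathbb P\big(F(\omega,\xi)\in B\big)\le\mathbb E\big(N+\tfrac12\|u\|^2\big)_+\le\frac{s+s^2}2\le s.$$

Replacing $B$ by its complement gives the other sign. □

## B Proofs

### B.1 Surrogate versus Exact Chains

*Proof of Theorem 1.* Unrolling the exact recursion gives $X_K=F(X_0,\xi)$ for a measurable $F$. Set

$$u_k=\sqrt{\frac\eta{2\lambda}}\,\big(\nabla U(Y_k)-G(Y_k)\big).$$

Then $-\eta G(Y_k)+\sqrt{2\lambda\eta}\,\xi_k=-\eta\nabla U(Y_k)+\sqrt{2\lambda\eta}\,(\xi_k+u_k)$. So $Y$ follows the exact recursion with noise $\xi+u$, that is, $Y_K=F(X_0,\xi+u)$. Lemma 1 gives Eq. 3 with $W=Y$. Exchanging the roles of $G$ and $\nabla U$ gives it with $W=X$. □

### B.2 Counterexamples

*Proof of Proposition 1.* **Step size.** Neither $P_\Omega$ nor, for $\eta\le\gamma$, the map $x\mapsto x-\frac\eta\gamma(x-P_\Omega x)$ increases $|x|$. Thus $\mathbb EY_K^2\le2\eta K$. Chebyshev's inequality for the set $[-\frac12,\frac12]$ gives $TV(Y_K,\pi)\ge\frac12-8\eta K$. Under Eq. 4, $\eta K\to0$.

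**Surrogate error.** Both potentials satisfy the assumptions with the same constants, and $|G-U'|^2=\delta$. The law of $Y_K$ is the same for both. The masses that the two targets give to $[-R/2,0]$ differ by $\tanh(R\sqrt\delta/4)$, so the claim follows from the triangle inequality. □

### B.3 Convergence to the Gibbs Distribution

From now on $\lambda=1$. We assume $\rho\le1$, since otherwise Eqs. 5 and 6 are trivial. As $\max\{L,1/R\}\le\kappa\le M$, this gives

$$\eta L^2\le\rho\le1,\qquad\kappa\sqrt{\eta d}\le\rho,\qquad\eta\le R^2,\qquad4R^2\le\eta m\le5R^2.$$

A *Metropolis step* from $z\in\Omega$ draws $w\sim\mathcal N(0,2\eta I_d)$ and moves to $z+(1-J)w$. The rejection indicator $J\in\{0,1\}$ is generated from an independent uniform variable so that

$$\mathbb P(J=0\mid z,w)=\min\{1,\pi(z+w)/\pi(z)\}.$$

The step preserves $\pi$, because $\min\{\pi(z),\pi(z')\}$ and the proposal density are both symmetric in $z,z'$.

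**Lemma 2 (One Metropolis Step).**

*(a) If $z\sim\pi$, then $\mathbb P(J=1\mid w)\le\kappa\|w\|$.*

*(b) There is a function $\mathcal E\ge0$ with $\int\mathcal E\,d\pi\le30\rho$ such that, for all $x,z\in\Omega$ and $\theta\in[0,1]$, the step from $z$ satisfies*

$$\mathbb E\|\theta(x-z)-\eta\nabla U(x)+Jw\|^2\le\theta^2\|x-z\|^2+\eta\,\mathcal E(z).$$

*Proof.* **(a)** Let $c$ be the center of the ball in Assumption A, and put $t=\|w\|/r$. We may assume $0<t<1$. For $y\in\Omega$, the points $z=(1-t)y+tc$ and $z+w=(1-t)y+t(c+w/t)$ both lie in $\Omega$, within distance $tR$ of $y$. So $\pi\ge e^{-tLR}\pi(y)$ at both points. Changing variables from $z$ to $y$,

$$\mathbb P(J=0\mid w)=\int\min\{\pi(z),\pi(z+w)\}\,dz\ge(1-t)^de^{-tLR}\ge1-\kappa\|w\|.$$

**(b)** Put $v=x-z$, $g=\nabla U(z)$ and $\chi=\mathbb 1\{z+w\notin\Omega\}$, so that $\chi\le J$. To first order, a proposal is rejected either for leaving $\Omega$ or for going uphill:

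$$\big|\mathbb E[J\mid w]-\chi-\langle g,w\rangle_+\big|\le L\chi\|w\|+\tfrac12(\beta+L^2)\|w\|^2.\tag{7}$$

If $\chi=1$, this holds because $J=1$. If $\chi=0$, then $\mathbb E[J\mid w]=1-e^{-\Delta_+}$ with $\Delta=U(z+w)-U(z)$. In that case Eq. 7 follows from $|1-e^{-\Delta_+}-\Delta_+|\le L^2\|w\|^2/2$ and $|\Delta-\langle g,w\rangle|\le\beta\|w\|^2/2$.

For the boundary term, let $\varphi$ be the density of $z+w$. Since $\Omega$ is convex and contains $x$, the field $y\mapsto(y-x)\varphi(y)$ has nonnegative outward flux through $\partial\Omega$. Its divergence at $y=z+w$ is

$$\varphi(y)\Big(d+\frac{\langle v,w\rangle-\|w\|^2}{2\eta}\Big).$$

This has integral zero over $\mathbb R^d$. By the divergence theorem its integral over $\Omega$ is nonnegative, so its integral over the complement is nonpositive. Dropping the term $d$, we obtain

$$\mathbb E[\chi\langle v,w\rangle]\le\mathbb E[\chi\|w\|^2].\tag{8}$$

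For the uphill term, symmetry of $w$ and convexity of $U$ give

$$\mathbb E[\langle g,w\rangle_+\langle v,w\rangle]=\tfrac12\mathbb E[\langle g,w\rangle\langle v,w\rangle]=\eta\langle v,g\rangle\le\eta\langle v,\nabla U(x)\rangle.\tag{9}$$

Combining Eqs. 7–9 with $\|v\|\le R$ and $\chi\le J$,

$$\mathbb E\langle v,Jw-\eta\nabla U(x)\rangle\le(1+LR)\,\mathbb E[J\|w\|^2]+\tfrac R2(\beta+L^2)\,\mathbb E\|w\|^3.$$

Now expand the square in (b), using $0\le\theta\le1$ and $\|Jw-\eta\nabla U(x)\|^2\le2J\|w\|^2+2\eta^2L^2$. This gives the stated inequality with

$$\eta\,\mathcal E(z)=(4+2LR)\,\mathbb E[J\|w\|^2]+R(\beta+L^2)\,\mathbb E\|w\|^3+2\eta^2L^2.$$

By (a), the $\pi$-average of $\mathbb E[J\|w\|^2]$ is at most $\kappa\,\mathbb E\|w\|^3$. Also $\mathbb E\|w\|^3\le(\mathbb E\|w\|^4)^{3/4}\le7(\eta d)^{3/2}$ and $(4+2LR)\kappa+R(\beta+L^2)\le4M$. Hence $\int\mathcal E\,d\pi\le28\rho+2\eta L^2\le30\rho$. □

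**Lemma 3 (Halving the Distance).** *For PLMC started from any law on $\Omega$,*

$$TV(X_m,\pi)\le\tfrac12TV(X_0,\pi)+7b.$$

*Proof.* First fix $X_0=x$ and a point $z\in\Omega$. Run a Metropolis chain $Z_k$ from $z$, with proposals $w_k=\sqrt{2\eta}\,\xi_k$ and rejection indicators $J_k$. Steer a copy of PLMC towards it by setting $S_0=x$ and

$$S_{k+1}=P_\Omega\big(S_k-\eta\nabla U(S_k)+w_k+h_k\big),\qquad h_k=\frac{Z_k-S_k}{m-k}+\mathbb 1_{k=m-1}\,\eta\nabla U(S_k).$$

Then $S_m=P_\Omega(Z_{m-1}+w_{m-1})$, which equals $Z_m$ unless $J_{m-1}=1$.

Put $a_k=\mathbb E\|S_k-Z_k\|^2$. Apply Lemma 1 with $u_k=h_k/\sqrt{2\eta}$, taking $\omega$ to be the uniform variables of the Metropolis chain:

$$TV(X_m,S_m)^2\le\frac1{2\eta}\sum_{k=0}^{m-1}\mathbb E\|h_k\|^2\le\eta L^2+\frac1\eta\sum_{k=0}^{m-1}\frac{a_k}{(m-k)^2}.\tag{10}$$

Let $j=m-k\ge2$. Projection does not increase the distance to $Z_{k+1}\in\Omega$, so

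$$\|S_{k+1}-Z_{k+1}\|\le\|(1-\tfrac1j)(S_k-Z_k)-\eta\nabla U(S_k)+J_kw_k\|.$$

Lemma 2(b), applied conditionally on $(S_k,Z_k)$, gives $a_{k+1}\le(1-1/j)^2a_k+\eta\,\mathbb E\mathcal E(Z_k)$. Dividing by $j-1$ and rearranging,

$$\frac{a_k}{j^2}\le\frac{a_k}j-\frac{a_{k+1}}{j-1}+\frac{\eta\,\mathbb E\mathcal E(Z_k)}{j-1}.$$

Sum over $k\le m-2$. The first two terms on the right telescope to $a_0/m-a_{m-1}$, and $-a_{m-1}$ cancels the last term of the sum in Eq. 10. Therefore

$$TV(X_m,Z_m)\le\frac{\|x-z\|}{\sqrt{\eta m}}+\left(\eta L^2+\sum_{k=0}^{m-2}\frac{\mathbb E\mathcal E(Z_k)}{m-k-1}\right)^{1/2}+\mathbb P(J_{m-1}=1).$$

Now average over $(x,z)$ drawn from a coupling of the initial law and $\pi$ with $\mathbb P(x\ne z)=TV(X_0,\pi)$. Every $Z_k$ then has law $\pi$, so by convexity of $TV$ the average of the left side is at least $TV(X_m,\pi)$. On the right:

- The first term averages to at most $R\,TV(X_0,\pi)/\sqrt{\eta m}\le\frac12TV(X_0,\pi)$.
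- The second averages to at most $\sqrt{\rho+30\rho(1+\log m)}\le\sqrt{31}\,b$, by Jensen's inequality.
- The third averages to at most $\kappa\sqrt{2\eta d}\le\sqrt2\,b$, by Lemma 2(a).

Since $\sqrt{31}+\sqrt2<7$, the lemma follows. □

*Proof of Theorem 2.* **S-PLMC.** Start an exact chain at $Y_k$ and run it for $m$ steps. Lemma 3 and Theorem 1 with $W=Y$ give

$$TV(Y_{k+m},\pi)\le\tfrac12TV(Y_k,\pi)+7b+\sqrt{\eta m\delta/2}.$$

Iterating from $k=K\bmod m$ and using $\eta m\le5R^2$ proves Eq. 5.

**S-ProxLMC.** Let $V$ be the S-ProxLMC chain started at $X_0$ with the particular surrogate

$$\tilde G(x)=\nabla U(P_\Omega x)+\beta^2\gamma\,(x-P_\Omega x).$$

Because $\eta(1/\gamma+\beta^2\gamma)=1$, its recursion reads

$$V_{k+1}=P_\Omega V_k-\eta\nabla U(P_\Omega V_k)+\sqrt{2\eta}\,\xi_k.$$

Thus $P_\Omega V_k$ is an exact PLMC chain. The laws of $V_K$ and $P_\Omega V_K$ agree on the interior of $\Omega$, which carries all the mass of $\pi$. The supremum in $TV(V_K,\pi)=\sup_B\,[\pi(B)-\mathbb P(V_K\in B)]$ may be restricted to subsets of that interior. So Eq. 5 with $\delta=0$ gives

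$$TV(V_K,\pi)\le TV(P_\Omega V_K,\pi)\le2^{-\lfloor K/m\rfloor}+14b.$$

By **B′** and $\beta\gamma\le1$, we have $\|\tilde G(x)-\nabla U(x)\|\le2\beta\operatorname{dist}(x,\Omega)$. Since $V_0\in\Omega$, the recursion gives $\mathbb E\operatorname{dist}(V_k,\Omega)^2\le\eta^2L^2+2\eta d\le3\eta d$ for all $k$. Theorem 1, applied once to $\tilde G$ and once to $G$, yields

$$TV(X_K,V_K)\le\beta\eta\sqrt{6dK},\qquad TV(Y_K,X_K)\le\sqrt{\eta K\delta/2}.$$

The triangle inequality proves Eq. 6.

**Iteration count.** Let $\eta=5R^2\ell/K$, and suppose that

$$\frac K{(1+\log K)^2}\ge C\,\ell^2M^2R^2d^3\varepsilon^{-4}$$

for a sufficiently large universal constant $C$. Then $\rho=MRd^{3/2}\sqrt{5\ell/K}\le1$. Hence $m\le5R^2/\eta=K/\ell$, and $2^{-\lfloor K/m\rfloor}\le\varepsilon/4$. Moreover,

$$b^2\le MRd^{3/2}\sqrt{5\ell/K}\,(1+\log K),\qquad\beta\eta\sqrt{6dK}\le5MR\ell\sqrt{6d/K},$$

so $14b$ and $\beta\eta\sqrt{6dK}$ are each at most $\varepsilon/4$. In particular $2\beta\eta\le1$, and the intermediate value theorem supplies $\gamma\in[\eta,2\eta]$ as required in case 2. The conditions on $\delta$ bound the last term of Eq. 5 by $\varepsilon/2$ and the last term of Eq. 6 by $\varepsilon/4$. In both cases the total is at most $\varepsilon$. □
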